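# The Sharp Sampling Threshold of Newton's Method with Re-sampling for Gaussian Affine Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao showed that, for a sufficiently strong reference $b$, Newton's method with re-sampling solves affine phase retrieval from $O(n\log n)$ fresh Gaussian measurements per iteration. We prove that the logarithm cannot be removed, and we determine the exact constant. Fix $\kappa=|b|^2/\|x\|^2>2$, start the undamped method at zero, and let each iteration use $m\ge 2n$ noiseless complex Gaussian measurements, where $m/(n\log n)\to\lambda<\infty$. The following holds with probability tending to one. If $\lambda>1/(2(\kappa-1))$, the error decays doubly exponentially after a bounded number of steps. If $\lambda<1/(2(\kappa-1))$, the first iterate has norm at least $n^{1/2-\lambda(\kappa-1)-o(1)}\|x\|$, and at least order $\log n$ iterations pass before any iterate improves on the starting point. Below a second constant, asymptotically equal to the first as $\kappa\to\infty$, this waiting time is at least $\exp(n^c)$. In contrast, the Gauss-Newton method needs only $O(n)$ measurements per iteration.

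## 1. Introduction

### 1.1 Affine Phase Retrieval and Second-Order Methods

In affine phase retrieval [5], a signal $x\in\mathbb C^n$ is observed through the intensities
$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,$$
where the reference $b$ is known. The reference removes the global phase ambiguity of classical phase retrieval. It also improves the geometry of the loss
$$f(z)=\frac1{2m}\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)^2. \tag{1.1}$$

Gao [4] proposed to minimize (1.1) by Newton or Gauss-Newton steps, starting at zero and using a fresh block of measurements in each step. For Gaussian vectors and $|b|^2\ge 50\|x\|^2$, the main theorem of [4] gives quadratic convergence with blocks of size $m\ge Cn\log n$. At the same sampling order, Huang and Xu [9] proved that a suitable reference makes $f$ strongly convex on all of $\mathbb C^n$. For classical phase retrieval, the Gauss-Newton method has been analyzed with re-sampling [6], without re-sampling [7], and for coded diffraction patterns [8]. All of these results give sufficient conditions.

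### 1.2 Targets and Motivations

The experiments in [4] succeed with $m=4n$, and the two methods behave almost identically there. This suggests that the factor $\log n$ might be an artifact of the proof. Our target is the smallest block size for which the Newton algorithm of [4] keeps its dimension-free convergence.

The closest negative result known to us is due to Liu, Wang and Wu [10]. They show that the Hessian of real phase retrieval has negative eigenvalues near the signal when $m=o(n\log n)$. This does not decide our question. A Newton step is sensitive to eigenvalues near zero, and it can be accurate when the Hessian is indefinite.

The following heuristic predicts the answer. Let $\|x\|=1$, $m\approx\lambda n\log n$ and $\theta=\lambda(|b|^2-1)$. At $z=0$, a large intensity $y_j$ creates a Hessian eigenvalue near $|b|^2-1-ny_j/m$. The intensities have exponential tails, so the eigenvalues near zero should have spacing about $n^{\theta-1}$. The gradient has a component of about $n^{-1/2}$ along each eigenvector, which gives a step of length $n^{1/2-\theta}$. Thus positivity of the Hessian should be lost at $\theta=1$, and accuracy of the step only at $\theta=1/2$.

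### 1.3 Contributions

We consider noiseless Gaussian measurements with fixed $\kappa=|b|^2/\|x\|^2>2$, blocks of size $m\ge2n$, and $m/(n\log n)\to\lambda\in[0,\infty)$. Put
$$\lambda_c=\frac1{2(\kappa-1)}.$$
The statements below hold with probability tending to one.

- **A sharp threshold (Theorem 4.1).** For $\lambda>\lambda_c$, the re-sampled Newton method started at zero converges quadratically after a bounded number of steps. For $\lambda<\lambda_c$, it makes no progress for at least order $\log n$ steps.
- **A stretched exponential lower bound (Theorem 4.2).** If $\lambda<1/(2(\kappa+C_0\kappa^{3/4}))$, where $C_0$ is an absolute constant, the method makes no progress for $\exp(n^c)$ steps. When $m=o(n\log n)$, it also fails from starting points at any fixed position off the line $\mathbb Cx$, however close to $x$.
- **The length of one step (Theorem 3.1).** For $\lambda>0$, we find the exact exponent of the blow-up of a Newton step, at zero and at every fixed position off $\mathbb Cx$.

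For $\lambda_c<\lambda<2\lambda_c$, the method succeeds although its first Hessian is indefinite (Remark 4.1). For $Cn\le m\le cn\log n$, the Gauss-Newton method converges quadratically while the Newton method fails (Proposition 4.1).

The main technical step is a lower bound on the number of Hessian eigenvalues near zero. Here zero lies in the exponential tail of the spectrum, and the bound is needed almost at the scale of the eigenvalue spacing. We use the leave-one-out resolvent identities of Silverstein and Bai [12] and a continuity argument of the kind used for local laws [3]. Inequality (3.3) is an analogue of a bound in Biane's work on free convolution [1]. The matching upper bound follows Wegner's method [14] with spectral averaging [2].

### 1.4 Notations

The entries of the vectors $a_j$ are independent, with independent $\mathcal N(0,1/2)$ real and imaginary parts. Thus $\mathbb E a_ja_j^*=I$, as in the moment formulas of [4]. We normalize $\|x\|=1$. After multiplying the $a_j$ by a common phase, we may assume $b>0$. Throughout the paper,
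$$\kappa=b^2>2\text{ is fixed},\qquad \alpha:=\frac mn\ge2,\qquad \frac{\alpha}{\log n}\to\lambda\in[0,\infty). \tag{1.2}$$

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle v,v'\rangle=\operatorname{Re}v^*v'$. The positive constants $c,C$ may depend on $\kappa$, $\lambda$ and on parameters or sets fixed in a statement. They do not depend on $n$ or on the current point $z$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-\exp(-n^c)$ for large $n$, uniformly over the points $z$ under consideration.

For $z\in\mathbb C^n$ we write
$$\xi=x^*z,\qquad p=\|z-\xi x\|,\qquad \beta=\kappa-1+2\|z\|^2,\qquad \mu=-\lambda_{\min}(zz^*-xx^*).$$
We have $0\le\mu\le1$ and $\mu(\mu+\|z\|^2-1)=p^2$. In particular,
$$\mu(0)=1,\qquad \mu(tx)=0\ \text{ for }t\ge1,\qquad \mu(z)\ge p^2/\|z\|^2\ \text{ for }z\neq0. \tag{1.3}$$

**Definition 1.1.** The pair $(\xi,p)$ is the *position* of $z$. A set of positions is *regular* if it is $\{(0,0)\}$ or a compact subset of $\{p>0\}$.

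### 1.5 Organization

Section 2 describes the iteration. Section 3 analyzes a single step, and Section 4 proves the main theorems. The Appendix collects the auxiliary lemmas.

## 2. The Newton Iteration

### 2.1 Gradient and Hessian

Put $u_j=a_j^*z+b$ and $r_j=|u_j|^2-y_j$. Define a symmetric real-linear map $W_j$ on $\mathbb C=\mathbb R^2$ by
$$W_j\ell=r_j\ell+2u_j\operatorname{Re}(\bar u_j\ell).$$
Its eigenvalues are $r_j$ and $r_j+2|u_j|^2$. We call these $2m$ numbers the *weights*. Note that $\frac12\mathbb E\operatorname{tr}W_j=\beta$. The real gradient and Hessian of $f$ are $2g$ and $2H$, where
$$g=\frac1m\sum_jr_ju_ja_j,\qquad Hv=\frac1m\sum_jW_j(a_j^*v)\,a_j .$$
The Newton update is $z^+=z-H^{-1}g$. This is the Wirtinger iteration of [4] in real form.

### 2.2 The Newton Method with Re-sampling

**Algorithm 1** ([4]). Set $z_0=0$. For $k=0,1,\dots$, draw a new independent block of $m$ measurements and set $z_{k+1}=z_k^+$, computed from that block.

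For fixed $z$, the matrix $H$ and its compression to any fixed subspace are almost surely invertible. Indeed, their determinants are polynomials in the real coordinates of the $a_j$. If $a_j$ is replaced by $ta_j$ and $t\to0$, then $t^{-2}H\to\frac{2\kappa}m\sum_j\langle a_j,\cdot\rangle a_j$. This limit is generically positive definite for $m\ge2n$.

### 2.3 The Population Map and a Block Decomposition

The identity $\mathbb E|a^*z|^2aa^*=\|z\|^2I+zz^*$ gives
$$\mathbb Eg=\beta z-xx^*z-\kappa x,\qquad (\mathbb EH)v=\beta v-xx^*v+4\langle z,v\rangle z .$$
Hence $\mathbb EH\succeq(\beta-1)I\succeq c\beta I$. The population Newton map is
$$N(z):=z-(\mathbb EH)^{-1}\mathbb Eg=(\mathbb EH)^{-1}\big(4\|z\|^2z+\kappa x\big). \tag{2.1}$$

When we study one step, unitary invariance allows us to take $x=(1,0,\dots,0)$ and $z=(\xi,p,0,\dots,0)$. Let $V=\mathbb C^2\times\{0\}$, and split $a_j=(a_j',a_j'')\in\mathbb C^2\times\mathbb C^{n-2}$. Then $N(z)\in V$, and $u_j,y_j,W_j$ depend only on $a_j'$.

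Let $X_j$ be the real $(2n-4)\times2$ matrix of the map $\ell\mapsto\ell a_j''$, and put $U=m^{-1/2}[X_1,\dots,X_m]$. By Lemma 6.1(c), $\|U\|\le C$ w.o.p. With respect to $V\oplus V^\perp$,
$$H=\begin{pmatrix}H_0&B^\top\\ B&M\end{pmatrix},\qquad M=\frac1m\sum_jX_jW_jX_j^\top .$$

For a complex polynomial $\psi$ in the real coordinates of $a'$, write $\psi_j=\psi(a_j')$ and $X[\psi]=\frac1m\sum_jX_j\psi_j$. We will use the polynomials
$$\phi(t,v)=t\,ru+W(a^*v),\qquad (t,v)\in\mathbb R\times V,$$
which satisfy $tg+Hv=\frac1m\sum_j\phi_j(t,v)a_j$. With $\ell=a^*(z-x)$, we have $r=2\operatorname{Re}(\bar u\ell)-|\ell|^2$, and therefore
$$\phi(1,x-z)=-r\ell-u|\ell|^2. \tag{2.2}$$

Finally, write
$$z^+=N(z)+(e,h),\qquad e\in\mathbb C^2,\quad h\in\mathbb C^{n-2},$$
and put $\zeta=(\zeta',\zeta'')=-g-H(N(z)-z)$. The Newton equation becomes
$$H_0e+B^\top h=\zeta',\qquad Be+Mh=\zeta''. \tag{2.3}$$

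**Lemma 2.1.** *For every $z$, w.o.p.,*
$$\|\zeta\|+\|B\|+\|H_0-\mathbb EH_0\|\le C\beta/\sqrt\alpha .$$
*In particular, $H_0\succeq c\beta I$ if $\alpha$ exceeds a sufficiently large constant.*

*Proof.* The vector $\zeta$ has mean zero, and $\mathbb EH$ preserves $V$. By Lemma 6.1(b), it suffices to show that
$$\|\phi(0,v)\|_{L^2}\le C\beta\|v\|,\qquad \|\phi(1,N(z)-z)\|_{L^2}\le C\beta .$$
The first bound is immediate. By (2.1), $(\mathbb EH)(N(z)-\frac23z)=O(1+\|z\|)$, so $N(z)-z=-z/3+O(1)$. In $\phi(1,-z/3)$ the terms that are cubic in $z$ cancel. This gives the second bound. ∎

## 3. The Length of a Single Newton Step

### 3.1 Three Crucial Lemmas

We regard $M$ as a real symmetric matrix and define
$$G=(M-i\eta)^{-1},\qquad s=s(\eta)=\frac1{2m}\operatorname{tr}G .$$
The scalar $i$ here is unrelated to the complex structure of the signal space. We write $\operatorname{Av}$ for the average over the $2m$ weights $w$.

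**Lemma 3.1 (Resolvent relations).** *Let $z$ lie in a bounded set, fix $0<\epsilon<1/4$, and put $\delta=n^{-\epsilon/4}$. W.o.p., for all $\eta\in[1/n,1]$,*
$$\operatorname{Im}s\ge c\eta/\alpha . \tag{3.1}$$
*On the same event, whenever $n\eta\operatorname{Im}s\ge n^\epsilon$, we have for all $j$ and $v\in\mathbb R^2$*
$$\|GX_jv\|^2=(1+O(\delta))\,\frac{m\operatorname{Im}s}{\eta}\,\|(I+sW_j)^{-1}v\|^2, \tag{3.2}$$
*and*
$$\operatorname{Av}|1+sw|^{-2}\le C, \tag{3.3}$$
$$\frac1\alpha+i\eta s=\operatorname{Av}\frac{sw}{1+sw}+O(\delta), \tag{3.4}$$
$$\Big|\frac1\alpha-(\beta-i\eta)s\Big|\le C|s|^2+C\delta . \tag{3.5}$$

*Proof.* By Lemma 6.1, w.o.p. we have $\operatorname{Av}w=\beta+O(\delta)$, $\operatorname{Av}w^4\le C$ and
$$\operatorname{tr}|M|\le\frac1m\sum_j\|W_j\|\|X_j\|_F^2\le Cn.$$
So at least half of the eigenvalues of $M$ have modulus at most $C$. This proves (3.1).

Let $G_j$ be the resolvent with the $j$-th summand of $M$ removed, and put $Q_j=X_j^\top G_jX_j/m$. Interlacing gives $|\operatorname{tr}G-\operatorname{tr}G_j|\le2\pi/\eta$.

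The columns of $X_j$ are $a_j''$ and $Ja_j''$, where $J$ is orthogonal and antisymmetric. Since $G_j^\top=G_j$, we have $\operatorname{tr}(G_jJ)=0$. Thus, given $G_j$, the matrix $Q_j$ has mean $\frac{\operatorname{tr}G_j}{2m}I$. Its entries have variance at most $C\|G_j\|_F^2/m^2=C\operatorname{Im}\operatorname{tr}G_j/(m^2\eta)$. By Lemma 6.1(a), w.o.p.,
$$\|Q_j-sI\|\le Cn^{\epsilon/8}\Big(\sqrt{\frac{\operatorname{Im}s}{m\eta}}+\frac1{m\eta}\Big).$$
This holds simultaneously for all $j$ and $\eta\in[1/n,1]$. Indeed, we may take a union bound over a grid of mesh $n^{-10}$, because $Q_j$ and $s$ are $Cn^2$-Lipschitz in $\eta$.

Now assume $n\eta\operatorname{Im}s\ge n^\epsilon$. Then $\|Q_j-sI\|\le\delta\operatorname{Im}s$. Since $|1+sw|\ge|w|\operatorname{Im}s$, we also have $\|(I+sW_j)^{-1}W_j\|\le1/\operatorname{Im}s$. Consequently,
$$(I+W_jQ_j)^{-1}=(I+O(\delta))(I+sW_j)^{-1}. \tag{3.6}$$
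The resolvent identity gives
$$GX_j=G_jX_j(I+W_jQ_j)^{-1},\qquad X_j^\top G_j^*G_jX_j=\frac m\eta\operatorname{Im}Q_j .$$
These identities and (3.6) prove (3.2).

Next,
$$\sum_j\|GX_j\|_F^2=m\|GU\|_F^2\le Cm\|G\|_F^2=2Cm^2\operatorname{Im}s/\eta .$$
Comparison with (3.2) proves (3.3). Moreover,
$$2n-4+i\eta\operatorname{tr}G=\operatorname{tr}(GM)=\sum_j\operatorname{tr}\big(I-(I+W_jQ_j)^{-1}\big).$$
Dividing by $2m$ and using (3.6) and (3.3), we obtain (3.4). Finally, write
$$\frac{sw}{1+sw}=sw-\frac{s^2w^2}{1+sw}. \tag{3.7}$$
By Cauchy-Schwarz and (3.3), $\operatorname{Av}(w^2/|1+sw|)\le C$. This gives (3.5). ∎

Inequality (3.3) prevents $-1/s$ from approaching a part of the real axis that contains many weights. This forces $M$ to have eigenvalues near zero.

**Lemma 3.2 (Spectrum near zero).** *Fix $0<\theta<1/2$ and $0<\epsilon<(1/2-\theta)/2$. Suppose that the position of $z$ lies in a fixed regular set and that $\alpha\beta\le\theta\mu\log n$. Put*
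$$\rho=n^{-\theta-\epsilon},\qquad \eta_0=n^{\theta+2\epsilon-1}.$$
*Then, w.o.p., $\operatorname{Im}s(\eta_0)\ge\rho$ and $|s(\eta_0)|\le C$.*

*Proof.* Since $n\eta_0\rho=n^\epsilon$, the relations (3.2)–(3.5) hold at each $\eta\in[\eta_0,1]$ with $\operatorname{Im}s\ge\rho$.

**Step 1: At each such $\eta$, we have $|s|\le C$.** By (3.4) and $\alpha\ge2$,
$$\operatorname{Re}\operatorname{Av}(1+sw)^{-1}\ge\tfrac12-o(1).$$
The weights have bounded densities by Lemma 6.3(c). Hence, by Hoeffding's inequality, Cauchy-Schwarz and (3.3), there is a constant $t_0>0$ such that w.o.p. the weights with $|w|\le t_0$ contribute at most $1/8$ to $\operatorname{Av}|1+sw|^{-1}$. If $|s|\ge5/t_0$, the other weights contribute at most $1/4$. This is a contradiction.

**Step 2: Reduction to the location of $-1/\operatorname{Re}s$.** Call an interval of length $\rho$ in $[-n,n]$ *populated* if one of the two weights of a measurement has density at least $\rho n^{\epsilon/2}$ on it. W.o.p., every populated interval contains at least $cm\rho^2n^{\epsilon/2}$ weights. This follows from Chernoff's inequality on a grid of intervals of length $\rho/2$, because $m\rho^2\ge n^{1-2\theta-2\epsilon}$ and the exponent is positive.

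Suppose that $\operatorname{Im}s(\eta_0)<\rho$. By (3.1), $\operatorname{Im}s(1)>\rho$. Let $\eta_*$ be the largest point of $[\eta_0,1]$ at which $\operatorname{Im}s=\rho$. Then (3.2)–(3.5) hold on $[\eta_*,1]$, and (3.1) gives $\eta_*\le C\alpha\rho=o(1)$. We will show that $t=1/\operatorname{Re}s(\eta_*)$ is well defined and that
$$c\le|t|\le C\log n,\qquad [-t-\rho,-t]\text{ is populated}. \tag{3.8}$$
Each weight in this interval satisfies $|1+sw|\le\rho/|t|+\rho(|t|+1)\le C\rho\log n$. Therefore
$$\operatorname{Av}|1+sw|^{-2}\ge cn^{\epsilon/2}/\log^2n,$$
which contradicts (3.3). It remains to prove (3.8).

**Step 3: The case $\alpha\ge\alpha_0$, for a large constant $\alpha_0$.** We have $|s(1)|\le1/\alpha$. If $|s|=2/\alpha$ at some point of $[\eta_*,1]$, then (3.5) and $\beta>1$ give $1/\alpha\le4C/\alpha^2+C\delta$, which is false. By continuity, $|s(\eta_*)|<2/\alpha$. Now (3.5) yields
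$$|1-\alpha\beta s(\eta_*)|\le C/\alpha+o(1).$$
For large $\alpha_0$, it follows that $1/2\le t\le(1+\epsilon/4)\alpha\beta$. By Lemma 6.3(b), the density of $r$ on $[-t-\rho,-t]$ is at least
$$c\exp\big(-(1+\epsilon/4)^2\alpha\beta/\mu\big)\ge cn^{-\theta(1+\epsilon/4)^2}\ge\rho n^{\epsilon/2}.$$
This proves (3.8).

**Step 4: The case $2\le\alpha<\alpha_0$.** Here (3.5) gives $|s|\ge c$. Together with Step 1 and $\operatorname{Im}s=\rho$, this gives $c\le|t|\le C$. By Lemma 6.3(b), the interval is populated unless $z=0$ and $-t>3\kappa$.

In that exceptional case all weights are at most $3\kappa$. Thus $\operatorname{Re}s<0$, and $\operatorname{Re}(1+sw)>0$ for every weight. Since $s^2=(\operatorname{Re}s)^2+O(\rho)$, identity (3.7) gives
$$\operatorname{Re}\frac{sw}{1+sw}\le w\operatorname{Re}s+\frac{C\rho w^2}{|1+sw|}.$$
So the right side of (3.4) has real part at most $o(1)$. The left side has real part $1/\alpha-o(1)$. The exceptional case is therefore impossible. ∎

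We next show that the gradient does not avoid the corresponding eigenvectors. The reason is that changing the sign of $a_j''$ preserves $M$ but changes the sign of the $j$-th term of $X[\psi]$.

**Lemma 3.3 (Long steps).**

*(a) Under the assumptions of Lemma 3.2, $\|h\|\ge n^{1/2-\theta-2\epsilon}$ w.o.p.*

*(b) If $z$ is bounded and bounded away from $x$, then $\|h\|^2\ge c/\alpha$ w.o.p.*

*Proof.* Take $\eta=\eta_0$ in (a). Take $\eta=1$ and $\epsilon=1/8$ in (b). In both cases, w.o.p., $|s|\le C$ and $n\eta\operatorname{Im}s\ge n^\epsilon$.

Let $v$ be the $V$-component of $z^+-z$. The Newton equation gives $Mh=-X[\phi(1,v)]$. Since $\|GM\|\le1$,
$$\|h\|^2\ge F(1,v),\qquad F(q):=\|G\,X[\phi(q)]\|^2 .$$
Here $F$ is a quadratic form on the five-dimensional real space $\mathbb R\times V$. We will prove that w.o.p.
$$F(q)\ge c\|q\|^2\operatorname{Im}s/\eta\quad\text{for all }q. \tag{3.9}$$
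This implies (a), because $\rho/\eta_0=n^{1-2\theta-3\epsilon}$. It implies (b) by (3.1).

First, $\phi(t,v)$ is a nonzero polynomial whenever $(t,v)\ne0$ and $z\ne x$. Its linear part is $2\kappa\operatorname{Re}a^*(t(z-x)+v)$, which vanishes only if $v=t(x-z)$. In that case $t\ne0$, and by (2.2) the quadratic part is $-tb(2\ell\operatorname{Re}\ell+|\ell|^2)\not\equiv0$. By compactness, $c\le\|\phi(q)\|_{L^2}\le C$ for unit $q$.

Lemma 6.1(b) and Cauchy-Schwarz now give, for all unit $q$,
$$\frac1m\sum_j\frac{|\phi_j(q)|^2}{(1+C\|W_j\|)^2}\ge\frac{\big(\frac1m\sum_j|\phi_j(q)|^2\big)^2}{\frac1m\sum_j|\phi_j(q)|^2(1+C\|W_j\|)^2}\ge c .$$
Let $Z_q$ be the matrix with columns $GX_j\phi_j(q)/m$. By (3.2) and (6.1), for unit $q$,
$$\|Z_q\|_F^2\ge c\operatorname{Im}s/\eta,\qquad \|Z_q\|^2\le\frac{n^{\epsilon/4}}{m\eta^2}\le Cn^{-3\epsilon/4}\|Z_q\|_F^2 .$$

The positive definite form $q\mapsto\|Z_q\|_F^2$ is sign-invariant in the sense of Lemma 6.2. Apply that lemma to an orthonormal basis of this form and to the pairwise sums of the basis vectors. W.o.p., $F(q)=(1+o(1))\|Z_q\|_F^2$ for these fifteen vectors. By polarization the same holds for all $q$, and (3.9) follows. ∎

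### 3.2 The Matching Upper Bound

**Lemma 3.4 (Positivity without the extreme weights).** *Let $\lambda>0$ and $0<\epsilon\le1/2$, and let $z$ lie in a bounded set. Put $S=\{j:r_j<-(1-\epsilon)\alpha\beta\}$. Then, w.o.p.,*
$$\frac1m\sum_{j\notin S}X_jW_jX_j^\top\succeq\frac\epsilon2I .$$

*Proof.* Let $S'=\{j:\|W_j\|>\sqrt\alpha\}$, which contains $S$ for large $n$. W.o.p., $\sum_j\|W_j\|^4\le Cm$. Hence $|S'|\le Cn/\alpha=o(n)$ and $\frac1{2m}\sum_{j\notin S'}\operatorname{tr}W_j=\beta+o(1)$.

Condition on the $a_j'$. By Lemma 6.1(c), the terms outside $S'$ sum to $\beta I+o(1)$ in operator norm. By Lemma 6.1(d), the sum over $S'\setminus S$ is bounded below by
$$-(1-\epsilon)\alpha\beta\,\frac{(1+o(1))n}m\,I=-(1-\epsilon+o(1))\beta I .$$
Since $\beta>1$, the lemma follows. ∎

**Lemma 3.5 (Upper bound for the step).** *Let $\lambda>0$. Fix a position with $z=0$ or $p>0$, and put $\theta=\lambda\beta/\mu$. For each $\epsilon>0$, with probability tending to one,*
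$$\|e\|=o(1),\qquad \|h\|\le o(1)+n^{1/2-\theta+\epsilon}.$$

*Proof.* We take $\epsilon$ small and prove the bound with $O(\epsilon)$ in the exponent, where the implied constant depends only on $\theta$. Let $S$ be as in Lemma 3.4. By Lemma 6.3(a), $\mathbb E|S|\le n^{1-\theta+O(\epsilon)}$.

Let $\mathcal E$ be the event that the conclusion of Lemma 3.4 holds and $\max_jy_j\le C\log n$. Its probability tends to one. Put $Y_j=X_jX_j^\top/m$ and $\eta_1=\epsilon/4$. Since $W_j\succeq-y_jI$, on $\mathcal E$ each unit eigenvector $v$ of $M$ with eigenvalue in $[-\eta_1,\eta_1]$ satisfies $\sum_{j\in S}\langle v,Y_jv\rangle\ge c/\log n$. Thus, for $\eta\le\eta_1$, the number $\mathcal N(\eta)$ of eigenvalues in $[-\eta,\eta]$ satisfies
$$\mathbf 1_{\mathcal E}\,\mathcal N(\eta)\le C\log n\sum_j\mathbf 1_{j\in S}\operatorname{tr}\big(Y_j\mathbf 1_{[-\eta,\eta]}(M)\big).$$

Fix $j$, and condition on $u_j$, $a_j''$ and all other measurements. Then $M=M_0-y_jY_j$ with $M_0$ fixed, and $j\in S$ means that $y_j$ exceeds a fixed level. Above that level, the conditional density of $y_j$ is at most $C\,\mathbb P(j\in S\mid u_j)$, by Lemma 6.3(c). Lemma 6.4 therefore gives
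$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N(\eta)\big]\le C\eta\log n\ \mathbb E|S|\le\Gamma\eta,\qquad \Gamma=n^{1-\theta+O(\epsilon)}.$$

With probability tending to one, no eigenvalue has modulus below $\min\{\eta_1,n^{-\epsilon}/\Gamma\}$. Let $\Pi=\mathbf 1_{[-\eta_1,\eta_1]}(M)$. Summing over dyadic intervals above this level and using Markov's inequality, we obtain, with probability tending to one,
$$\operatorname{tr}(\Pi|M|^{-1})\le n^\epsilon\Gamma,\qquad \operatorname{tr}(\Pi M^{-2})\le n^{2\epsilon}\Gamma^2 .$$

Let $d$ be $\zeta''$ or one of the four columns of $B$. Then $d=X[\psi]$ with $\|\psi\|_{L^2}\le C$, and $\|d\|=o(1)$ by Lemma 2.1. On the range of $I-\Pi$, the inverse of $M$ has norm at most $1/\eta_1$. On the range of $\Pi$, we apply Lemma 6.2 with $A=\Pi M^{-1}$ and $A=\Pi|M|^{-1/2}$. This yields
$$\|M^{-1}d\|\le o(1)+n^{1/2-\theta+O(\epsilon)},\qquad \langle d,|M|^{-1}d\rangle\le o(1)+n^{-\theta+O(\epsilon)}=o(1).$$
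By Cauchy-Schwarz, $B^\top M^{-1}B$ and $B^\top M^{-1}\zeta''$ are $o(1)$. Solving (2.3), we find
$$e=(H_0-B^\top M^{-1}B)^{-1}(\zeta'-B^\top M^{-1}\zeta'')=o(1),\qquad h=M^{-1}(\zeta''-Be).$$
The bound for $h$ follows. ∎

### 3.3 The One-Step Theorem

**Theorem 3.1.** *Assume (1.2). Fix a position with $z=0$ or $p>0$, and put $\theta=\lambda\beta(z)/\mu(z)$.*

*(a) If $\theta>1/2$, then $\|z^+-N(z)\|\to0$ in probability.*

*(b) If $\theta<1/2$, then for each $\epsilon>0$ we have $\|z^+\|\ge n^{1/2-\theta-\epsilon}$ w.o.p. If in addition $\lambda>0$, then*
$$\frac{\log\|z^+\|}{\log n}\longrightarrow\frac12-\theta\quad\text{in probability}.$$

*Proof.* The lower bound follows from Lemma 3.3(a), applied with a slightly larger value of $\theta$. The remaining assertions follow from Lemma 3.5. ∎

## 4. Convergence Property of the Newton Method with Re-sampling

### 4.1 Two Lemmas on Distant Iterates

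The constants in these two lemmas are uniform over unbounded $z$.

**Lemma 4.1 (Slow return).** *There is a constant $R\ge2$ such that, if $\|z\|\ge R$, then $\|z^+\|\ge\|z\|/2$ w.o.p.*

*Proof.* Write $z=Lv$ with $\|v\|=1$, and put $d=\frac1m\sum_j|a_j^*v|^2(a_j^*v)a_j$. By Lemma 6.1(b),
$$g=L^3d+O(L^2),\qquad Hz=3L^3d+O(L^2).$$
Since $\mathbb E|a^*v|^4=2$ and $\mathbb E|a^*v|^6=6$, the same lemma gives
$$\langle v,d\rangle=2+o(1),\qquad \|d\|^2=4+6/\alpha+o(1)\le7+o(1).$$
We have $\langle Hz,z^+\rangle=\langle z,Hz-g\rangle$, and hence
$$\|z^+\|\ge\frac{\langle z,Hz-g\rangle}{\|Hz\|}\ge\Big(\frac4{3\sqrt7}-o(1)-\frac CL\Big)L .$$
Finally, $4/(3\sqrt7)>1/2$. ∎

**Lemma 4.2 (Direction of the error).** *If $\alpha$ exceeds a sufficiently large constant, then for every $z$, w.o.p.,*
$$\|e\|\le C\alpha^{-1/4}\big(1+\|h\|/\sqrt\beta\big).$$

*Proof.* Lemma 2.1 and the first equation of (2.3) give
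$$\|e\|\le C\alpha^{-1/2}(1+\|h\|). \tag{4.1}$$
We will also prove
$$\|e\|\le C\alpha^{-1/2}+C\|h\|/\beta. \tag{4.2}$$
The lemma then follows from $\min\{\alpha^{-1/2},\beta^{-1}\}\le\alpha^{-1/4}\beta^{-1/2}$.

Write $M=P-D$ with $D=\frac1m\sum_jy_jX_jX_j^\top$. Then $P\succeq\frac1m\sum_j|u_j|^2X_jX_j^\top$. Since $\mathbb E|u|^2\ge\beta/2$ and $\mathbb E|u|^4\le2(\mathbb E|u|^2)^2$, the Paley-Zygmund inequality gives $\mathbb P(|u|^2\ge\beta/4)\ge1/8$. W.o.p., at least $m/16$ indices satisfy $|u_j|^2\ge\beta/4$. Lemma 6.1(c), applied to these indices, gives $P\succeq c\beta I$.

Let $d=X[\psi]$ be a column of $B$, so that $\|\psi\|_{L^2}\le C\beta$. Put $\Xi=\frac1m\sum_j|\psi_j|^2X_jX_j^\top$. For any matrix $Y$, the singular values of $UYU^\top$ are at most $\|U\|^2$ times those of $Y$. Hence, w.o.p.,
$$\|D^2\|_F^2\le C\sum_jy_j^4\le Cm,\qquad \|\Xi\|_F^2\le C\sum_j|\psi_j|^4\le Cm\beta^4 .$$
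Apply Lemma 6.2 with $A=DP^{-1}$. By (6.1), the associated matrix $Z$ satisfies $\|Z\|\le n^{-1/3}$ w.o.p. Also,
$$\|Z\|_F^2\le\frac1m\operatorname{tr}(D^2P^{-1}\Xi P^{-1})\le\frac1m\|D^2\|_F\|P^{-1}\|^2\|\Xi\|_F\le C .$$
Thus $\|DP^{-1}d\|\le C$ w.o.p.

Now use the identity
$$\langle d,h\rangle=\langle P^{-1}d,Mh\rangle+\langle DP^{-1}d,h\rangle,$$
together with $Mh=\zeta''-Be$ and Lemma 2.1. We obtain
$$\|B^\top h\|\le C\beta(1+\|e\|)/\alpha+C\|h\| .$$
Inserting this into the first equation of (2.3) proves (4.2) for large $\alpha$. ∎

### 4.2 The Main Theorems

**Theorem 4.1 (Sharp threshold).** *Assume (1.2), let $z_k$ be generated by Algorithm 1, and put $\lambda_c=1/(2(\kappa-1))$.*

*(a) If $\lambda>\lambda_c$, there is $k_0=k_0(\kappa,\lambda)$ such that, with probability tending to one,*
$$\|z_k-x\|\le2^{-2^{k-k_0}}\qquad\text{for all }k_0\le k\le n .$$

*(b) If $\lambda<\lambda_c$, then for each $\epsilon>0$, w.o.p.,*
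$$\|z_k-x\|\ge1\qquad\text{for all }0\le k\le\Big(\frac12-\frac\lambda{2\lambda_c}-\epsilon\Big)\log_2n .$$

*Proof.* At $z=0$ we have $\theta=\lambda(\kappa-1)=\lambda/(2\lambda_c)$. In case (b), Theorem 3.1 gives $\|z_1\|\ge n^{1/2-\theta-\epsilon/2}$. We then apply Lemma 4.1 at each step, conditionally on the earlier blocks. This gives $\|z_k\|\ge2^{1-k}\|z_1\|\ge n^{\epsilon/2}$ for all $k\ge1$ in the stated range.

For (a), formula (2.1) gives, for real $t$,
$$N(tx)=\frac{4t^3+\kappa}{6t^2+\kappa-2}\,x .$$
This is Newton's iteration for $2t^3+(\kappa-2)t-\kappa$, which vanishes at $1$ and is increasing and convex on $[1,\infty)$. The orbit of $0$ therefore satisfies $t_1=\kappa/(\kappa-2)$ and $t_k\downarrow1$. By Theorem 3.1(a), $z_1=t_1x+o(1)$ in probability.

Consider the set
$$\mathcal G=\{z:\|z\|\le t_1+1,\ \mu(z)\le\lambda/8\}.$$
By (1.3), it contains a neighborhood of the segment $[x,t_1x]$ whose radius does not depend on $n$. For $z\in\mathcal G$, Lemma 6.3(a) gives $\mathbb P(r<-\alpha\beta/2)\le n^{-7/2}$ for large $n$. Hence the set $S$ of Lemma 3.4, with $\epsilon=1/2$, is empty with probability at least $1-n^{-2}$.

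With probability at least $1-2n^{-2}$, we then have $M\succeq I/4$ and, by Lemma 2.1, $H\succeq cI$. We also have
$$z^+-N(z)=H^{-1}\zeta,\qquad z^+-x=-H^{-1}\frac1m\sum_j\phi_j(1,x-z)a_j .$$
By Lemma 2.1, (2.2) and Lemma 6.1(b), there is a constant $C_1\ge1$ such that
$$\|z^+-N(z)\|\le C/\sqrt\alpha,\qquad \|z^+-x\|\le C_1\|z-x\|^2. \tag{4.3}$$

Choose $0<\delta_0\le1/(2C_1)$ so that the ball of radius $\delta_0$ about $x$ lies in $\mathcal G$. Choose $k_0\ge1$ with $t_{k_0}-1<\delta_0/2$. The map $N$ is Lipschitz on bounded sets, uniformly in $n$. So the first bound in (4.3) gives $z_k=t_kx+o(1)$ in probability for $k\le k_0$. From then on, the second bound keeps the iterates in the ball and gives $C_1\|z_k-x\|\le2^{-2^{k-k_0}}$. A union bound over $k\le n$ completes the proof. ∎

For smaller $\lambda$, an iterate that comes back from far away is thrown out again before it reaches the signal.

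**Theorem 4.2 (Stretched exponential lower bound).** *There is an absolute constant $C_0$ with the following property. Assume (1.2) and*
$$\lambda<\frac1{2(\kappa+C_0\kappa^{3/4})}.$$
*Then there is $c>0$ such that, for large $n$, with probability at least $1-\exp(-n^c)$, the iterates of Algorithm 1 satisfy*
$$\|z_k-x\|\ge1\qquad\text{for all }1\le k\le\exp(n^c).$$
*If $\lambda=0$, the same holds for a starting point $z_0$ that is independent of the measurements and has any fixed position with $p>0$. In this case $c$ may depend on that position.*

*Proof.* We construct a set $\mathcal T\subset\{z:\|z-x\|\ge1\}$ such that $z^+\in\mathcal T$ w.o.p., uniformly over $z\in\mathcal T\cup\{z_0\}$. The theorem then follows by conditioning on the earlier blocks, taking a union bound, and decreasing $c$.

Put
$$R_1=8\kappa^{1/8},\qquad R_2=64\kappa^{3/8},\qquad \gamma=1/R_2 .$$
By Lemma 4.2, there is a constant $\alpha_1$ such that, for $\alpha\ge\alpha_1$ and every $z$, w.o.p.,
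$$\|e\|\le\frac\gamma4\big(1+\|h\|/\sqrt\beta\big). \tag{4.4}$$
We write $(\xi^+,p^+)$ for the position of $z^+$. Note that $p^+\ge\|h\|$.

**Case 1: $\alpha<\alpha_1$.** Let $R$ be as in Lemma 4.1. By Lemma 3.3(b), there is $c_1>0$ such that $p^+\ge c_1$ w.o.p. whenever $2R\le\|z\|\le4R$. Define
$$\mathcal T=\{\|z\|\ge2R\}\cup\{\|z\|\ge R,\ p\ge c_1\}.$$
If $\|z\|\ge4R$, then $\|z^+\|\ge2R$. If $2R\le\|z\|\le4R$, then $\|z^+\|\ge R$ and $p^+\ge c_1$. The positions of the remaining points of $\mathcal T$ lie in a regular set, and so does the position of $z_0$. Since $\alpha$ is bounded, Lemma 3.3(a) applies there with $\theta=1/4$ and gives $\|z^+\|\ge n^c$. In each case, $z^+\in\mathcal T$ w.o.p.

**Case 2: $\alpha\ge\alpha_1$.** Define
$$\mathcal T=\{p\ge R_1,\ |\xi|\le\gamma p+12\}.$$

First let $z\in\mathcal T$ with $p\le R_2$. These positions form a regular set, on which $|\xi|\le13$. By (1.3),
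$$\frac\beta\mu\le(\kappa+2R_2^2+338)\Big(1+\frac{169}{R_1^2}\Big)\le\kappa+C_0\kappa^{3/4}$$
for an absolute constant $C_0$. By the assumption on $\lambda$, Lemma 3.3(a) applies on this set with some $\theta<1/2$. It also applies at $z_0$. At all these points, $\|N(z)\|\le C$, and $\|h\|\ge n^c$ w.o.p. Hence $p^+\ge R_1$, and (4.4) gives
$$|\xi^+|\le C+\frac\gamma4(1+\|h\|)\le\gamma\|h\|\le\gamma p^+ .$$
So $z^+\in\mathcal T$.

Now let $z\in\mathcal T$ with $p\ge R_2$, and put $L=\|z\|\ge8$. Solving (2.1) gives $N(z)=(\xi_N,p_N,0,\dots,0)$, where
$$\xi_N=\frac{\kappa+\tau\beta\xi}{\beta-1},\qquad p_N=\tau p,\qquad \tau=\frac{4L^2-4\kappa\operatorname{Re}\xi/(\beta-1)}{\beta+4L^2+4|\xi|^2/(\beta-1)} .$$
Since $\beta-1\ge\max\{\kappa,2L^2\}$ and $L\ge8$,
$$\frac{3L^2}{\kappa+6L^2}\le\tau\le\frac34,\qquad |\xi_N|\le\tau|\xi|+2 .$$
It follows that
$$|\xi_N|\le\gamma p_N+11,\qquad p_N\ge\min\Big\{\frac{3p^3}{2\kappa},\frac p4\Big\}\ge2R_1 .$$

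Put $\Delta=(p_N^2+\|h\|^2)^{1/2}-p_N\ge0$. Then $\|h\|\le p_N+\Delta\le\sqrt\beta+\Delta$, so (4.4) gives $\|e\|\le\gamma(2+\Delta)/4$. Therefore
$$p^+\ge p_N+\Delta-\|e\|\ge p_N-1\ge R_1,$$
$$|\xi^+|-\gamma p^+\le11+2\|e\|-\gamma\Delta\le12 .$$
Again $z^+\in\mathcal T$. ∎

**Remark 4.1.** If $0<\lambda<2\lambda_c$, then the Hessian at zero is indefinite with probability tending to one. To see this, we use the test direction of [10]. Let $J$ maximize $y_j$, so that $y_J=(1+o(1))\log n$ in probability, and put $v=a_J''/\|a_J''\|$. The $J$-th term of $\langle v,Mv\rangle$ tends to $-1/\lambda$. Given $a_J''$ and all $a_j'$, the sum of the other terms has mean $\kappa-1+o(1)$ and variance $o(1)$. Hence
$$\langle v,Mv\rangle\to\kappa-1-1/\lambda<0,$$
while $H_0$ is positive definite by Lemma 2.1. Consequently, an argument based on a positive definite Hessian at the starting point needs at least twice as many measurements as the algorithm does.

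### 4.3 Comparison with the Gauss-Newton Method

The Gauss-Newton update replaces $W_j$ by $W_j-r_jI$, which is positive semidefinite. The usual re-sampling argument (compare [4, 6]) then works without a logarithm. We include it to show that the lower bounds above separate the two methods.

**Proposition 4.1.** *Assume (1.2) and $m\ge Cn$ for a sufficiently large $C$. W.o.p., the re-sampled Gauss-Newton iterates started at zero satisfy $\|z_k-x\|\le2^{-2^{k-1}}$ for $1\le k\le n$.*

*Proof.* Let $\|z\|\le2$, and let $\widetilde H$ be the Gauss-Newton matrix. We have
$$\mathbb E\langle v,\widetilde Hv\rangle=2\,\mathbb E\big(\operatorname{Re}(\bar u\,a^*v)\big)^2\ge\kappa\|v\|^2 .$$
By Lemma 6.1(b), the $V$-block of $\widetilde H$ is at least $I$, and the off-diagonal block has norm at most $C/\sqrt\alpha$. For the $V^\perp$-block, we decrease each nonzero weight $2|u_j|^2$ to $\min\{2|u_j|^2,1\}$. W.o.p. these truncated weights have average at least $c$, so Lemma 6.1(c) bounds the block below by $(c-C/\sqrt\alpha)I$. Thus $\widetilde H\succeq cI$ w.o.p.

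With $\ell_j=a_j^*(z-x)$, the update satisfies
$$z^+-x=\widetilde H^{-1}\frac1m\sum_j|\ell_j|^2u_ja_j .$$
Lemma 6.1(b) gives $\|z^+-x\|\le C_1\|z-x\|^2$ with $C_1\ge1$. At $z=0$ the sum has mean zero, so $\|z_1-x\|\le C/\sqrt\alpha\le1/(2C_1)$. Induction completes the proof. ∎

## 5. Conclusion

For noiseless Gaussian measurements, fixed $\kappa>2$ and blocks of size at least $2n$, the re-sampled Newton method started at zero has its threshold at
$$m=\frac{n\log n}{2(\kappa-1)} .$$
Thus the block size in [4] has the optimal order, and its constant can be lowered to this value and no further. This agrees with the successful experiments in [4], where the reference is so strong that $2(\kappa-1)m/(n\log n)$ is far larger than one.

We have not treated the critical value $\lambda=\lambda_c$. Between the constants of Theorems 4.1 and 4.2, we have only a logarithmic lower bound on the number of iterations. Our results also do not cover damped steps, coded diffraction patterns, or the later iterates of the method without re-sampling.

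## 6. Appendix

**Lemma 6.1 (Concentration).** *Fix $\epsilon>0$ and a degree $D$.*

*(a) If $F$ is a polynomial of degree at most $D$ in independent Gaussian variables, or in independent uniform signs, then $|F-\mathbb EF|\le n^\epsilon\sqrt{\operatorname{Var}F}$ w.o.p.*

*(b) W.o.p., all complex polynomials $\psi$ of degree at most $D$ in the real coordinates of $a'$ satisfy*
$$\max_j|\psi_j|\le n^\epsilon\|\psi\|_{L^2},\qquad \Big|\frac1m\sum_j\psi_j-\mathbb E\psi\Big|\le n^{-1/3}\|\psi\|_{L^2},\qquad \|X[\psi]\|^2=\frac{1+o(1)}\alpha\|\psi\|_{L^2}^2,$$
*as well as*
$$\Big\|\frac1m\sum_j\psi_ja_j-\mathbb E[\psi a]\Big\|\le\frac C{\sqrt\alpha}\|\psi\|_{L^2},\qquad \Big\|\frac1m\sum_j\psi_ja_j\Big\|\le C\|\psi\|_{L^2}.$$

*(c) For deterministic real symmetric $2\times2$ matrices $T_j$, with probability at least $1-2e^{-n}$,*
$$\Big\|\sum_jX_jT_jX_j^\top-\frac12\sum_j(\operatorname{tr}T_j)I\Big\|\le C\Big(n\sum_j\|T_j\|^2\Big)^{1/2}+Cn\max_j\|T_j\| .$$

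*(d) For a deterministic set $S$ with $|S|\le k\le n$, we have $\|\sum_{j\in S}X_jX_j^\top\|\le n+C\sqrt{nk}$ with probability at least $1-2e^{-k}$.*

*Proof.* Part (a) follows from Markov's inequality and the hypercontractive bound $\|F\|_{L^q}\le(q-1)^{D/2}\|F\|_{L^2}$ for $q\ge2$ [11, Chapters 9 and 11], with $q$ a small power of $n$.

The polynomials in (b) form a space of fixed finite dimension, on which all $L^q$ norms with $q<\infty$ are equivalent. The first two bounds follow by applying (a) to an orthonormal basis. Given the $a_j'$, the vector $X[\psi]$ has $n-2$ independent complex Gaussian coordinates of variance $m^{-2}\sum_j|\psi_j|^2$. This proves the third estimate for fixed $\psi$, and polarization extends it to all $\psi$. The last two bounds follow by treating $a'$ and $a''$ separately.

For (c), fix a unit vector $v$. The variables $X_j^\top v$ are independent standard complex Gaussians. Bernstein's inequality and a $1/4$-net of the unit sphere give the bound, as in [13, Sections 2.8 and 4.6]. For (d), apply the same argument on the unit sphere of $\mathbb C^S$ to the Gram matrix of $(a_j'')_{j\in S}$. ∎

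A random object is *sign-invariant* if it is unchanged whenever any $a_j''$ is replaced by $-a_j''$. For example, $M$ and all functions of the $a_j'$ are sign-invariant.

**Lemma 6.2 (Random signs).** *Let the complex matrix $A$ and the vectors $\psi_j\in\mathbb R^2$ be sign-invariant, and let $Z$ have columns $AX_j\psi_j/m$. For each $\epsilon>0$, w.o.p.,*
$$\Big|\,\Big\|\frac1m\sum_jAX_j\psi_j\Big\|^2-\|Z\|_F^2\Big|\le n^\epsilon\|Z\|\,\|Z\|_F .$$
*Moreover,*
$$\|Z\|\le\frac{\|A\|\|U\|\max_j|\psi_j|}{\sqrt m},\qquad \|Z\|_F\le\frac{\|A\|_F\|U\|\max_j|\psi_j|}{\sqrt m}. \tag{6.1}$$

*Proof.* Replace $a_j''$ by $\sigma_ja_j''$, with independent uniform signs $\sigma_j$. This preserves the law of the data and both norms of $Z$. Given the original data, $\|Z\sigma\|^2$ has mean $\|Z\|_F^2$ and variance at most $2\|Z^*Z\|_F^2\le2\|Z\|^2\|Z\|_F^2$. Now apply Lemma 6.1(a). The bounds (6.1) follow from $Z=m^{-1/2}AU\operatorname{diag}(\psi_1,\dots,\psi_m)$. ∎

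**Lemma 6.3 (Distribution of the weights).** *Fix $0<\epsilon<1$.*

*(a) If $z$ is bounded and $\mu(z)\le\mu'$ for a fixed $\mu'>0$, then $\mathbb P(r\le-t)\le Ce^{-(1-\epsilon)t/\mu'}$ for $t\ge0$.*

*Parts (b) and (c) hold uniformly over a regular set of positions.*

*(b) For $t\ge0$, the density of $r$ at $-t$ is at least $ce^{-(1+\epsilon)t/\mu}$. If $p>0$, this density is bounded below on every bounded interval. If $z=0$, both weights are at most $3\kappa$, and the density of the larger weight is bounded below on bounded subsets of $(-\infty,3\kappa]$.*

*(c) Given $u$, the intensity $y$ has a density $\chi$ with $\chi(t)\le C\int_t^\infty\chi$. In particular, both weights have bounded densities.*

*Proof.* We have $r\ge-\mu'\|a'\|^2-C\|a'\|$. Hence $\mathbb Ee^{-(1-\epsilon)r/\mu'}\le C$, which proves (a).

For a standard complex Gaussian $\omega$ and $d\in\mathbb C$, the density of $|\omega+d|^2$ at $t\ge0$ is
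$$\chi_d(t)=e^{-t-|d|^2}\frac1{2\pi}\int_0^{2\pi}\cosh\big(2|d|\sqrt t\cos\varphi\big)\,\mathrm d\varphi\ \ge\ e^{-t-|d|^2}. \tag{6.2}$$
If $z=0$, the weights are $\kappa-y$ and $3\kappa-y$, and $y$ has density $\chi_b$. This proves (b) in that case.

If $p>0$, choose $a_0\in V$ with $a_0^*x=a_0^*z=b$. Then $r=(a+a_0)^*(zz^*-xx^*)(a+a_0)$. Diagonalizing gives
$$r=\nu|\omega_2+d_2|^2-\mu|\omega_1+d_1|^2,$$
where $\omega_1,\omega_2$ are independent standard complex Gaussians, $c\le\mu,\nu\le C$ and $|d_1|,|d_2|\le C$. The density of $r$ at $-t$ is
$$\mu^{-1}\,\mathbb E\,\chi_{d_1}\big((t+\nu|\omega_2+d_2|^2)/\mu\big).$$
For $t\ge-K$ with $K\ge0$ fixed, restrict the expectation to $\nu|\omega_2+d_2|^2\in[K,K+1]$ and use (6.2). This proves (b).

Given $u$, the variable $a^*x+b$ is complex Gaussian with variance $v=p^2/\|z\|^2\ge c$, or $v=1$ if $z=0$. By (6.2) and scaling, $e^{t/v}\chi(t)$ is nondecreasing. Hence $\int_t^\infty\chi\ge v\chi(t)$, which proves (c). ∎

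**Lemma 6.4 (Spectral averaging; compare [2]).** *Let $M_0$ be symmetric, let $Y\succeq0$ have rank at most two, and let $\mathcal I$ be an interval. Then*
$$\int_{\mathbb R}\operatorname{tr}\big(Y\mathbf 1_{\mathcal I}(M_0-tY)\big)\,\mathrm dt\le2|\mathcal I| .$$

*Proof.* The ordered eigenvalues $E_k(t)$ of $M_0-tY$ are Lipschitz and nonincreasing. For almost every $t$, the integrand equals $-\sum_kE_k'(t)\mathbf 1_{\mathcal I}(E_k(t))$. By interlacing, each level is crossed by at most two eigenvalues. A change of variables gives the bound. ∎

## References

[1] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.

[2] J.-M. Combes and P. D. Hislop. Localization for some continuous, random Hamiltonians in $d$ dimensions. *J. Funct. Anal.* 124, 1994.

[3] L. Erdős, B. Schlein and H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* 287, 2009.

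[4] B. Gao. Affine phase retrieval via second-order methods. arXiv:2201.11001.

[5] B. Gao, Q. Sun, Y. Wang and Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. arXiv:1608.06117.

[6] B. Gao and Z. Xu. Phaseless recovery using the Gauss-Newton method. arXiv:1606.08135.

[7] M. Huang. Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval. arXiv:2406.09903.

[8] M. Huang and T. Wang. The Gauss-Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021.

[9] M. Huang and Z. Xu. Strong convexity of affine phase retrieval. arXiv:2204.09412.

[10] K. Liu, Z. Wang and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221.

[11] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[12] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

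[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[14] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
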